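# The Minimax Regret of Convex Optimization with Biased Noisy Gradient Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oracle model of Hu, Prashanth, György and Szepesvári, a tolerance chosen by the learner governs the bias and the variance of a gradient estimate, as well as the distance between the query and the point where the loss is charged. Their bounds differ by a power of the horizon $n$ for strongly convex losses, and their regret bounds also differ for many convex problems. We determine the minimax regret up to a constant factor, by one formula that holds for every horizon and for arbitrary bias and variance functions. We also determine the order of the minimax optimization error. Both earlier regret bounds can be polynomially loose. For example, with bias $\delta^2$ and variance $\delta^{-2}$, the minimax regret over all oracles for smooth convex losses is $\Theta(n^{5/7})$, whereas the known lower bound was $\Omega(n^{2/3})$. The formula has one exception, in dimension one, where we find a different exponent and attain it up to logarithms.

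## 1 Introduction

A learner faces smooth convex losses $f_1,\dots,f_n$ on a convex body $\mathcal K\subset\mathbb R^d$. In bandit convex optimization (BCO) it sees only function values. A common strategy is to turn these into gradient estimates for a first-order method (Polyak and Tsybakov, 1990; Flaxman et al., 2005; Saha and Tewari, 2011).

Hu et al. (2016) replaced the estimator by an oracle. A query with tolerance $\delta$ returns a gradient estimate with bias $c_1(\delta)$ and variance $c_2(\delta)$, and the loss is charged at a point within distance $\delta$ of the query. The bias is measured either in the gradient (type I) or in the function values (type II). A lower bound in this model limits every analysis that uses only these properties of an estimator.

For $c_1(\delta)\propto\delta^p$ and $c_2(\delta)\propto\delta^{-q}$, their Theorems 1 and 2 show that the optimization error for convex losses is of order $n^{-p/(2p+q)}$. Three gaps remain.

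1. For strongly convex losses, the error is placed only between $n^{-2p/(2p+q)}$ and $(\log n/n)^{p/(p+q)}$. They state this as an open problem.
2. Their regret lower bounds are inherited from the error. These miss the upper bounds for all strongly convex problems, and for convex problems with $p>2$.
3. Their minimax regret ranges over all oracles, but their regret upper bounds need the charged point to be centered at the query.

We close all three. The main result is a non-asymptotic formula for the minimax regret, with matching upper and lower bounds. The upper bound uses informative tolerances only in a random subset of the rounds. The lower bound charges the learner for every informative query, at all accuracy levels simultaneously. For centered oracles this charge uses a second coordinate. We show that the second coordinate is necessary: on an interval, a multiscale algorithm can achieve polynomially smaller regret.

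Section 2 gives the model and Section 3 the results. Sections 4 and 5 draw consequences for BCO, and Section 6 discusses earlier work and the ideas we borrow. Sections 7 and 8 contain the proofs.

## 2 Problem Setup

*Notation.* The set $\mathcal K\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. Write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Fix a differentiable regularizer $\mathcal R$ with $D_{\mathcal R}(x,y)\ge\frac12\|x-y\|^2$, and let $D=\sup_{x,y\in\mathcal K}\sqrt{2D_{\mathcal R}(x,y)}<\infty$. In the *Euclidean case*, $\|\cdot\|=\|\cdot\|_2$ and $\mathcal R=\frac12\|\cdot\|_2^2$, so $D$ is the diameter. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors that depend only on the fixed problem parameters.

For $L,M>0$ and $0\le\mu\le L$, let $\mathcal F$ be the class of differentiable functions with
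$$\mu D_{\mathcal R}(x,y)\le D_f(x,y)\le\tfrac L2\|x-y\|^2,\qquad\|\nabla f(x)\|_*\le M\qquad(x,y\in\mathcal K).$$
Without a gradient bound, the regret of a single round is already unbounded. We assume $M\ge4\mu D$ throughout; a nonempty class has $M\ge\mu D/4$ in any case.

**Definition 1 (Hu et al., 2016).** Let $c_1,c_2:(0,1]\to[0,\infty)$ be Borel functions. Given $x\in\mathcal K$ and $\delta\in(0,1]$, a $(c_1,c_2)$ oracle for $f$ returns random $G\in\mathbb R^d$ and $Y\in\mathcal K$ with $\|Y-x\|\le\delta$ and $\mathbb E\|G-\bar G\|_*^2\le c_2(\delta)$, where $\bar G=\mathbb EG$. The oracle is

- of *type I* if $\|\bar G-\nabla f(x)\|_*\le c_1(\delta)$;
- of *type II* if $\bar G=\nabla\tilde f(x)$ for some $\tilde f\in\mathcal F$ with $\sup_{\mathcal K}|\tilde f-f|\le c_1(\delta)$.

Expectations here are conditional on the past and on the query, and $\tilde f$ may depend on both. We call an oracle *centered* if $\mathbb EY=x$ (Hu et al. say "unbiased"). We speak of *general* oracles when this is not required. The Lipschitz and smoothness conditions give
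$$\mathbb Ef(Y)-f(x)\le c_3(\delta):=\begin{cases}M\delta&\text{for general oracles},\\ \min\{L\delta^2,M\delta\}&\text{for centered oracles}.\end{cases}\tag{1}$$

In the online setting, the learner queries an oracle for $f_t\in\mathcal F$ at $(X_t,\delta_t)$ and receives $(G_t,Y_t)$. In the stochastic setting, it makes $n$ queries about one $f\in\mathcal F$ and outputs $\hat X_n\in\mathcal K$. The regret and the error are
$$R_n=\mathbb E\sum_{t=1}^nf_t(Y_t)-\min_{x\in\mathcal K}\sum_{t=1}^nf_t(x),\qquad\Delta_n=\mathbb Ef(\hat X_n)-\min_{\mathcal K}f.$$
Their minimax values $R_n^*$ and $\Delta_n^*$ are the infimum over randomized algorithms of the supremum over losses and oracles of the kind under discussion.

Our bounds use the following quantities. For $\epsilon,w>0$, the *admissible* tolerances are
$$A(\epsilon,w)=\begin{cases}\{\delta:c_1(\delta)\le\epsilon/w\}&\text{for type I},\\ \{\delta:c_1(\delta)\le\epsilon\}&\text{for type II}.\end{cases}$$
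Let $w(\epsilon)=\min\{D,\sqrt{\epsilon/\mu}\}$, which equals $D$ when $\mu=0$. With $w=w(\epsilon)$ and $\inf\emptyset=\infty$, define
$$N_0(\epsilon)=\frac{w^2}{\epsilon^2}\inf_{\delta\in A(\epsilon,w)}c_2(\delta),\qquad N(\epsilon)=\frac{w^2}{\epsilon^2}\inf_{\delta\in A(\epsilon,w)}\big(c_2(\delta)+M^2\big)\Big(1+\frac{c_3(\delta)}{\epsilon}\Big).\tag{2}$$
Informally, accuracy $\epsilon$ requires detecting a slope $\epsilon/w$, which takes $N_0(\epsilon)$ queries. Online, the changing losses act as additional variance $M^2$. Moreover, a learner with budget $\epsilon$ per round can afford tolerance $\delta$ in only a fraction $(1+c_3(\delta)/\epsilon)^{-1}$ of the rounds. Finally, set
$$\Phi_n=\int_0^{MD}\min\{n,N(\epsilon)\}\,d\epsilon,\qquad\varphi_n=\inf\{\epsilon>0:N_0(\epsilon)<n\}.$$

We record some elementary facts. The ratio $\epsilon/w(\epsilon)$ is increasing, and it is at most $M$ for $\epsilon\le MD$. The ratio $w(\epsilon)^2/\epsilon$ is nonincreasing. Hence $\epsilon N_0(\epsilon)$ and $\epsilon N(\epsilon)$ are nonincreasing, and $\epsilon^2N(\epsilon)$ is nonincreasing for $\epsilon\ge\mu D^2$.

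## 3 Main Results

We start with the upper bounds, which are attained by the following method.

> **Algorithm 1: Mirror descent with occasional exploration.**
>
> **Input:** tolerances $\delta_t^\star,\delta_t^\circ$, probabilities $\rho_t$, step sizes $\eta_t$, and any $X_1\in\mathcal K$. In round $t$:
>
> 1. With probability $\rho_t$, query $(X_t,\delta_t^\star)$ and set $\hat G_t=G_t/\rho_t$.
> 2. Otherwise, query $(X_t,\delta_t^\circ)$ and set $\hat G_t=0$.
> 3. Set $X_{t+1}=\arg\min_{x\in\mathcal K}\{\eta_t\langle\hat G_t,x\rangle+D_{\mathcal R}(x,X_t)\}$.

**Theorem 1 (Upper bound).** *Let the norm and $c_1,c_2$ be arbitrary, and let the oracles be of either type, general or centered. With the parameters of Sections 7.1 and 7.2, respectively, Algorithm 1 guarantees for every $n\ge1$*
$$\Delta_n\le8\varphi_n+\frac{2LD^2}{n},\qquad R_n\le26\,\Phi_n.$$
*The parameters for the regret bound do not depend on $n$.*

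**Theorem 2 (Lower bound).** *Consider the Euclidean case. Suppose that $\mathcal K$ contains a ball of radius one and that $L\ge(1+\tau)\mu$ for some $\tau\in(0,1]$. There is a constant $c_\tau>0$, depending only on $\tau$, such that for all $c_1,c_2$, either oracle type and every $n\ge1$,*
$$\Delta_n^*\ge c_\tau\min\{\varphi_n,MD\},\qquad R_n^*\ge c_\tau\Phi_n.$$
*The regret bound for centered oracles requires $d\ge2$. The other bounds hold for every $d\ge1$.*

Thus, for $L\ge2\mu$, the minimax regret equals $\Phi_n$ up to an absolute constant, uniformly in $n$, $d$, $\mathcal K$, $L$, $\mu$, $M$, $c_1$ and $c_2$. The lower bound uses losses fixed in advance and memoryless oracles whose surrogates $\tilde f$ do not depend on the query point.

**Remark 1.** The condition $L>\mu$ cannot be dropped. If $L=\mu$, then $\tilde f-f$ is affine, so a type-II oracle on such a $\mathcal K$ is also of type I and enjoys the faster type-I rates.

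**Corollary 1 (Polynomial oracles).** *Under the assumptions of Theorem 2, let $c_1(\delta)=C_1\delta^p$ and $c_2(\delta)=C_2\delta^{-q}$ with $C_1,C_2,p,q>0$.*

*(a) If $\mu>0$, then for all large $n$ and up to factors depending only on $\tau$, the error $\Delta_n^*$ equals*
$$\frac1\mu C_1^{\frac{2q}{2p+q}}\Big(\frac{C_2}{n}\Big)^{\frac{2p}{2p+q}}\ \text{ for type I},\qquad C_1^{\frac q{p+q}}\Big(\frac{C_2}{\mu n}\Big)^{\frac p{p+q}}\ \text{ for type II}.$$

*(b) Let $r=1$ for general oracles, and $r=2$ for centered oracles with $d\ge2$. Let $\beta_0=2$ if $\mu=0$ and $\beta_0=1$ if $\mu>0$. Let $\bar p=2p$ for type I with $\mu>0$, and $\bar p=p$ otherwise. Then*
$$R_n^*\asymp n^{1-1/\beta},\qquad\beta=\beta_0+\begin{cases}q/\min\{\bar p,r\}&\text{if }\min\{\bar p,q\}\le r,\\ 1+(q-r)/\bar p&\text{if }\min\{\bar p,q\}>r.\end{cases}\tag{3}$$

**Proof.** For (a), insert the largest admissible tolerance in $N_0$ and solve $N_0(\epsilon)=n$. The term $LD^2/n$ is of lower order.

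For (b), the largest admissible tolerance is $\bar\delta\asymp\epsilon^{1/\bar p}$, and
$$N(\epsilon)\asymp\epsilon^{-\beta_0}\inf_{\delta\le\bar\delta}\max\{\delta^{-q},\delta^{r-q}/\epsilon\}.$$
The maximum decreases in $\delta$ up to $\delta=\epsilon^{1/r}$. It keeps decreasing beyond that point exactly when $q>r$. This gives $N(\epsilon)\asymp\epsilon^{-\beta}$. Since $\beta>1$, it follows that $\Phi_n\asymp n^{1-1/\beta}$. ∎

In the second case of (3), the optimal exploration probability $\rho_t$ tends to zero polynomially. It remains to treat centered oracles on an interval.

**Theorem 3 (Dimension one).** *In the setting of Corollary 1, let $d=1$ and let the oracles be centered. If $\mu>0$ or $p\le2$, then (3) holds with $r=2$. If $\mu=0$ and $p>2$, then for $n\ge2$*
$$n^{1-1/\beta_1}\lesssim R_n^*\lesssim n^{1-1/\beta_1}\log^4n,\qquad\beta_1=2+\begin{cases}q/p&\text{if }q\le2,\\ \max\{q/p,(q-2)\omega\}&\text{if }q>2.\end{cases}$$
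*Here $\omega=\frac{p+q-2}{pq+q-2}$ for type I and $\omega=\frac{p+q-2}{pq}$ for type II.*

For every $p>2$, the exponent $\beta_1$ is strictly smaller than the $\beta$ of (3). One dimension is therefore polynomially easier than two.

## 4 Applications to Stochastic BCO

For strongly convex losses, Corollary 1(a) resolves the gap of Hu et al. in opposite directions for the two types. Their lower bound has the right exponent for type I, and their upper bound has the right exponent for type II.

With $p=q=2$, the rates are $n^{-2/3}$ and $n^{-1/2}$. So an analysis that controls the bias of a smoothing estimator only through $|\tilde f-f|\lesssim\delta^2$ cannot reach $n^{-2/3}$.

The type-I rate agrees with the known rates of kernel estimators for highly smooth functions, which have $q=2$ and large $p$ (Polyak and Tsybakov, 1990; Akhavan et al., 2020). Exponents $q>2$ arise when the objective is a derivative of the observed function (Akhavan et al., 2026).

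## 5 Applications to Online BCO

Table 1 compares the regret exponents. The first three rows correspond to the standard smoothing and simultaneous perturbation estimators.

| $(p,q)$ | Losses, oracle type | Earlier lower bound | Earlier upper bound (centered) | **Minimax, centered** | **Minimax, general** |
|---|---|---|---|---|---|
| $(2,2)$ | convex, I or II | 2/3 | 2/3 | 2/3 | 5/7 |
| $(2,2)$ | strongly convex, I | 1/3 | 1/2 | 1/2 | 5/9 |
| $(2,2)$ | strongly convex, II | 1/3 | 1/2 | 1/2 | 3/5 |
| $(1,2)$ | strongly convex, I | 1/2 | 2/3 | 1/2 | 3/5 |
| $(1,2)$ | strongly convex, II | 1/2 | 2/3 | 2/3 | 2/3 |
| $(4,4)$ | convex, I or II | 2/3 | 3/4 | 5/7 | 11/15 |
| $(4,4)$ | strongly convex, I | 1/3 | 2/3 | 5/9 | 11/19 |
| $(4,4)$ | strongly convex, II | 1/3 | 2/3 | 3/5 | 7/11 |

*Table 1: Exponent of $n$ in the regret for $d\ge2$. The earlier bounds are those of Hu et al. (2016). Their strongly convex upper bounds carry an additional logarithmic factor; ours do not.*

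The last two columns show that centering is worth a power of $n$. In particular, the bias and variance bounds alone do not imply the $n^{2/3}$ regret of smoothing methods.

These are statements about the oracle model. Algorithms that use the function values directly achieve regret $\sqrt n$ in BCO, up to logarithms and dimension factors (Bubeck et al., 2017; Bakhtiari et al., 2026).

## 6 Related Work

Oracles with adjustable bias were studied further by Bhavsar and Prashanth (2020), Y. Hu et al. (2021), and Liu and Davanloo Tajbakhsh (2023). These works concern optimization rather than regret.

The closest upper bounds are those of Akhavan et al. (2020), for specific estimators. They absorb the gradient bias into the strong convexity, so that only its square is paid, and they decrease the tolerance over time. See also Ajalloeian and Stich (2020). The type-I exponent in Corollary 1(a) follows from this known argument, as do the strongly convex regret upper bounds in which exploring in every round is optimal. We claim no novelty for those exponents as upper bounds. To our knowledge, the formula $\Phi_n$ and its lower bound, the type-II lower bound in Corollary 1(a), the second case of (3), and Theorem 3 are new. For exact gradients, $\Phi_n$ reduces to the classical orders $MD\sqrt n$ and $(M^2/\mu)\log n$ (Abernethy et al., 2008).

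Random exploration with importance weights comes from label-efficient prediction and learning with paid observations (Cesa-Bianchi et al., 2005; Seldin et al., 2014). Merlis et al. (2025) study payments that reduce noise in online regression. Our online step sizes follow Bartlett et al. (2007). The error analysis follows Lan (2012), with the averaging of Lacoste-Julien et al. (2012).

The one-dimensional algorithm adapts the kernelized exponential weights of Bubeck et al. (2017), who sample on segments issuing from the mean. We need a different kernel, because a gradient query charges the loss beyond the point it informs us about. The variance bonus is in the spirit of Auer et al. (2002) and Zhao et al. (2025), and the update factor is that of Catoni (2012).

In the lower bounds, using the bias to hide the signal is the idea of Hu et al. (2016), and localized perturbations of a quadratic go back to Polyak and Tsybakov (1990). Shamir (2013) used the cost of informative queries to separate regret from error. Hazan and Kale (2014) used epochs of increasing precision in a regret lower bound.

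## 7 Proof of the Upper Bounds

One inequality handles both oracle types and all $\mu\ge0$.

**Lemma 1.** *Let $w=w(\epsilon)$, $\lambda=\epsilon/w^2=\max\{\mu,\epsilon/D^2\}$ and $\delta\in A(\epsilon,w)$. If $\bar G$ is the mean response to $(x,\delta)$, then for all $y,u\in\mathcal K$,*
$$f(y)-f(u)\le\langle\bar G,y-u\rangle+\tfrac{L+\lambda}2\|y-x\|^2-\tfrac\lambda2D_{\mathcal R}(u,x)+3\epsilon.$$

**Proof.** Since $D_{\mathcal R}\le D^2/2$, we have $\mu D_{\mathcal R}\ge\lambda D_{\mathcal R}-\epsilon/2$. Hence every $g\in\mathcal F$ satisfies
$$g(y)-g(u)\le\langle\nabla g(x),y-u\rangle+\tfrac L2\|y-x\|^2-\lambda D_{\mathcal R}(u,x)+\tfrac\epsilon2.$$
For type II, take $g=\tilde f$ and pay $2\epsilon$ to return to $f$. For type I, take $g=f$. Replacing $\nabla f(x)$ by $\bar G$ costs at most
$$\sqrt{\lambda\epsilon}\,\big(\|y-x\|+\|x-u\|\big)\le\tfrac\lambda2\|y-x\|^2+\tfrac\lambda4\|x-u\|^2+\tfrac32\epsilon,$$
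and $\frac\lambda4\|x-u\|^2\le\frac\lambda2D_{\mathcal R}(u,x)$. ∎

Fix $u\in\mathcal K$ and write $D_t=D_{\mathcal R}(u,X_t)$. The optimality condition for $X_{t+1}$ gives the usual inequality
$$\eta_t\langle\hat G_t,X_{t+1}-u\rangle\le D_t-D_{t+1}-\tfrac12\|X_{t+1}-X_t\|^2.\tag{4}$$

### 7.1 Stochastic optimization

Take any $\epsilon>\varphi_n$, and let $w,\lambda$ be as in Lemma 1. Since $N_0(\epsilon)<n$, some $\delta\in A(\epsilon,w)$ has $c_2(\delta)\le n\epsilon\lambda$. Use $\rho_t=1$, $\delta_t^\star=\delta$ and $1/\eta_t=L+\lambda+a_t$, where $a_t=\lambda(t+1)/4$. Output $\hat X_n=\frac2{n(n+1)}\sum_{t=1}^ntX_{t+1}$.

The term $\langle\bar G_t-G_t,X_t-u\rangle$ has mean zero, and
$$\langle\bar G_t-G_t,X_{t+1}-X_t\rangle\le\frac{\|G_t-\bar G_t\|_*^2}{2a_t}+\frac{a_t}2\|X_{t+1}-X_t\|^2.$$
So (4) and Lemma 1, applied with $x=X_t$ and $y=X_{t+1}$, give
$$\mathbb Ef(X_{t+1})-f(u)\le\Big(\frac1{\eta_t}-\frac\lambda2\Big)\mathbb ED_t-\frac1{\eta_t}\mathbb ED_{t+1}+\frac{2n\epsilon}{t+1}+3\epsilon.$$
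Multiply by $t$ and sum. Each $\mathbb ED_t$ with $t\le n$ receives the coefficient $L+\lambda$. By Jensen's inequality and $\lambda D^2\le LD^2+\epsilon$,
$$\Delta_n\le\frac{(L+\lambda)D^2}{n+1}+7\epsilon\le\frac{2LD^2}{n+1}+8\epsilon.$$
Choosing $\epsilon$ close enough to $\varphi_n$ proves the first bound of Theorem 1.

### 7.2 Online optimization

Define
$$e_t=\inf\{\epsilon:N(\epsilon)<t\},\quad\epsilon_t=\min\{2e_t,MD\},\quad\lambda_t=\frac{\epsilon_t}{w(\epsilon_t)^2},\quad\eta_t=\frac2{\lambda_1+\dots+\lambda_t}.$$
We have $e_t>0$, because $N(\epsilon)\ge M^2w(\epsilon)^2/\epsilon^2\to\infty$ as $\epsilon\to0$. Both $\epsilon_t$ and $\lambda_t$ are nonincreasing, so $\eta_t\le2/(t\lambda_t)$.

Set $\delta_t^\circ=\min\{1,\epsilon_t/M\}$. If $\epsilon_t=MD$, set $\rho_t=0$. Otherwise $N(\epsilon_t)<t$, and we can choose $\delta_t^\star\in A(\epsilon_t,w(\epsilon_t))$ such that
$$\rho_t:=\Big(1+\frac{c_3(\delta_t^\star)}{\epsilon_t}\Big)^{-1}\quad\text{satisfies}\quad\frac{c_2(\delta_t^\star)+M^2}{\rho_t}\le t\epsilon_t\lambda_t.$$

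Let $\mathbb E_t$ denote expectation given the rounds before $t$. We need three estimates.

First, (1) and the choice of $\rho_t$ and $\delta_t^\circ$ give $\mathbb E_tf_t(Y_t)\le f_t(X_t)+2\epsilon_t$.

Second,
$$f_t(X_t)-f_t(u)\le\langle\mathbb E_t\hat G_t,X_t-u\rangle-\tfrac{\lambda_t}2D_t+3\epsilon_t.$$
If $\rho_t>0$, this is Lemma 1 with $y=x$. If $\rho_t=0$, it holds because the left side is at most $MD=\epsilon_t$, while $\lambda_t=M/D$ gives $\lambda_tD_t\le\epsilon_t/2$.

Third, the mean response to $(X_t,\delta_t^\star)$ has norm at most $M+\epsilon_t/w(\epsilon_t)\le2M$. So the response has second moment at most $2c_2(\delta_t^\star)+8M^2$, and $\mathbb E_t\|\hat G_t\|_*^2\le8t\epsilon_t\lambda_t$. By (4) and Young's inequality,
$$\mathbb E_t\langle\hat G_t,X_t-u\rangle\le\frac{D_t-\mathbb E_tD_{t+1}}{\eta_t}+\frac{\eta_t}2\mathbb E_t\|\hat G_t\|_*^2\le\frac{D_t-\mathbb E_tD_{t+1}}{\eta_t}+8\epsilon_t.$$

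Add the three estimates and sum over $t$. The divergences telescope, because $1/\eta_t-\lambda_t/2=1/\eta_{t-1}$ with $1/\eta_0=0$. Since $e_t>\epsilon$ implies $t\le N(\epsilon)$,
$$R_n\le13\sum_{t=1}^n\epsilon_t\le26\int_0^{MD}\#\{t\le n:e_t>\epsilon\}\,d\epsilon\le26\,\Phi_n.$$
This completes the proof of Theorem 1. ∎

### 7.3 Centered oracles in dimension one

Theorem 1 gives the upper bound of Theorem 3 unless $\mu=0$ and $p>2$, which we now assume. The algorithm below makes a tolerance $\delta\le w$ free of charge at spatial scale $w$. Accordingly, for $0<w\le D$ let
$$N_1(\epsilon,w)=\frac{w^2}{\epsilon^2}\inf_{\delta\in A(\epsilon,w)}\big(c_2(\delta)+M^2\big)\Big(1+\frac{\delta^2\,\mathbb I\{\delta>w\}}\epsilon\Big).$$

**Lemma 2.** *For small $\epsilon$, we have $N_1(\epsilon,w)\lesssim\epsilon^{-\beta_1}$ uniformly in $w$, and a Borel choice $\delta(w)$ attains this bound. If $q>2$, then $\omega<1/2$ and $N_1(\epsilon,\epsilon^\omega)\gtrsim\epsilon^{-2-(q-2)\omega}$.*

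**Proof.** We have $c_2(\delta)+M^2\asymp\delta^{-q}$. The largest admissible tolerance $\bar\delta(w)$ is nonincreasing in $w$, and $\bar\delta(w)\gtrsim\epsilon^{1/p}$. The choice $\delta=\min\{w,\bar\delta(w)\}$ gives $\epsilon^2N_1\lesssim w^{2-q}+\epsilon^{-q/p}$. This suffices if $q\le2$, or if $q>2$ and $w\ge w_*:=\epsilon^\omega$.

Let $q>2$. Then $(p-2)(q-2)>0$ implies $\omega<1/2$. Put $\delta_*=\bar\delta(w_*)$, which is of order $\epsilon^{(1-\omega)/p}$ for type I and $\epsilon^{1/p}$ for type II. In both cases $\delta_*^2\gtrsim\epsilon$, and the definition of $\omega$ gives $w_*^q\asymp\epsilon\delta_*^{q-2}$. For $w<w_*$, the choice $\delta=\delta_*$ therefore gives
$$\epsilon^2N_1\lesssim w_*^2\delta_*^{2-q}/\epsilon\asymp w_*^{2-q}.$$
Finally, let $w=w_*$. A tolerance $\delta\le w_*$ has $w_*^2\delta^{-q}\ge w_*^{2-q}$. A tolerance $\delta\in(w_*,\delta_*]$ has $w_*^2\delta^{2-q}/\epsilon\ge w_*^2\delta_*^{2-q}/\epsilon\asymp w_*^{2-q}$. ∎

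**Parameters.** Let $n$ be large, $\epsilon=n^{-1/\beta_1}$ and $\ell=4\log n$. Put $\rho(w)=(1+\delta(w)^2\mathbb I\{\delta(w)>w\}/\epsilon)^{-1}$. By Lemma 2,
$$w^2\big(c_2(\delta(w))+M^2\big)/\rho(w)\lesssim n\epsilon^2.\tag{5}$$
Let $k$ be the probability density proportional to $e^{-\ell u}$ on $[1/n,1/2]$ and zero elsewhere. For large $n$,
$$k(u)\le2\ell e^{-\ell u},\qquad\int\frac{k(u)}u\,du\le\frac{\ell^2}2.$$

**Sampling.** Let $\mathcal Z$ be the grid of $n+1$ equally spaced points of $\mathcal K$, including the endpoints. The algorithm keeps a positive distribution $P_t$ on $\mathcal Z$, with $P_1$ uniform. We describe one round and drop the index $t$. Expectations are conditional on the earlier rounds.

Let $m$ be the mean of $P$. Draw $Z\sim P$. Independently, draw $U$ with density $\ell^{-2}k(u)/u$ on $[1/n,1/2]$ and its remaining mass at $0$. Set
$$X=m+U(Z-m),\qquad W=|X-m|/\ell.$$
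If $W>0$, then with probability $\rho(W)$ set $B=1$ and query $(X,\delta(W))$. In all other cases set $B=0$ and query $(X,1/n)$.

**A surrogate loss.** Let $\bar G(x)$ be the mean response to $(x,\delta(|x-m|/\ell))$. For $z\in\mathcal Z$ define
$$s(z)=(z-m)\int k(u)\,\bar G\big(m+u(z-m)\big)\,du,$$
with $s(z)=0$ if $z=m$. Write $\langle P,s\rangle=\sum_zP(z)s(z)$.

**Lemma 3.** *For every $y\in\mathcal Z$, we have $\mathbb Ef(Y)-f(y)\le\langle P,s\rangle-s(y)+O(\ell^3\epsilon)$.*

**Proof.** For $u\in[0,1]$ let $g_z(u)=D_f(m+u(z-m),m)$. Then $g_z'$ is nondecreasing, $0\le g_z'\le2MD$, and $g_z(u)\le ug_z'(u)$. Put
$$J_z^\pm=\int k(u)\,g_z'\big((1\pm1/\ell)u\big)\,du.$$
We first show that
$$J_z^+\le g_z(1)+O(1/n),\qquad J_z^+\le3J_z^-+O(1/n).\tag{6}$$
Since $k$ decreases on its support, it is stochastically dominated by the uniform law on $[1/n,1/2]$. As $1+1/\ell\le2$, it follows that $J_z^+$ is at most the average of $g_z'$ over $[2/n,1]$. This average is at most $g_z(1)/(1-2/n)$, which gives the first inequality.

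For the second, the region $u>1/4$ has $k$-mass at most $2/n$. On $[1/n,1/4]$, substitute $u'=u(\ell+1)/(\ell-1)$. For $\ell\ge3$ we have $u'\in[1/n,1/2]$ and $k(u)=e^{\ell(u'-u)}k(u')\le3k(u')$. This proves (6).

Next, let $x=m+u(z-m)$ with $z\ne m$ and $u\in[1/n,1/2]$, and let $w=|x-m|/\ell$. Both points $x\pm w$ lie between $m$ and $z$, and
$$f'(x-w)-2\epsilon/w\le\bar G(x)\le f'(x+w)+2\epsilon/w.\tag{7}$$
For type I this follows from the monotonicity of $f'$. For type II, bound $\tilde f'(x)$ by the difference quotients of $\tilde f$ over $[x-w,x]$ and $[x,x+w]$, and use $|\tilde f-f|\le\epsilon$. Multiplying (7) by $z-m$ and integrating against $k$ gives
$$J_z^--\ell^3\epsilon\le s(z)-f'(m)(z-m)\le J_z^++\ell^3\epsilon.\tag{8}$$
With (6), this yields $s(y)\le f(y)-f(m)+O(\ell^3\epsilon)$.

The oracle is centered, so $\mathbb EY=\mathbb EX=m$ and $\mathbb Ef(Y)-f(m)=\mathbb ED_f(Y,m)$. Condition on $(Z,U)$. If $W>0$ and $\delta(W)\le W$, then $B=1$ and $D_f(Y,m)\le g_Z((1+1/\ell)U)$. Otherwise the squared tolerance has mean at most $\epsilon+n^{-2}\le2\epsilon$. Smoothness and centering then bound the mean of $D_f(Y,m)$ by $g_Z(U)+L\epsilon$. Therefore
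$$\begin{aligned}\mathbb Ef(Y)-f(m)&\le L\epsilon+\ell^{-2}\sum_zP(z)\int\frac{k(u)}u\,g_z\big((1+1/\ell)u\big)\,du\\&\le L\epsilon+2\ell^{-2}\sum_zP(z)J_z^+\ \le\ \sum_zP(z)J_z^-+O(\epsilon).\end{aligned}$$
By (8) and $\sum_zP(z)(z-m)=0$, the right side is at most $\langle P,s\rangle+O(\ell^3\epsilon)$. ∎

**Estimation.** Put $k_z(x)=k\big(\frac{x-m}{z-m}\big)$, with $k_z=0$ if $z=m$. Away from $m$, the point $X$ has density
$$\nu(x)=\frac{\sum_zP(z)k_z(x)}{\ell^2|x-m|}.$$
An unbiased estimate of $s(z)$ is therefore
$$\hat s(z)=\operatorname{sign}(z-m)\frac{k_z(X)\,G}{\rho(W)\nu(X)}\ \text{ if }B=1,\qquad\hat s(z)=0\ \text{ if }B=0.$$
By (7), $|\bar G(x)|\le M+2\epsilon/w$. Combine this with (5) and $1/\rho(w)\le2n$. We obtain a known $\Lambda\asymp\ell\epsilon\sqrt n$ such that
$$\mathbb E[G^2\mid X=x,B=1]\le\rho(w)\Lambda^2/(x-m)^2.$$
Consequently,
$$\mathbb E|\hat s(z)|\le\Lambda\int\frac{k(u)}u\,du\le\ell^2\Lambda,\qquad\mathbb E\hat s(z)^2\le v(z):=\Lambda^2\int_{\nu>0}\frac{k_z(x)^2\,dx}{\nu(x)(x-m)^2}.$$
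The learner can compute $v(z)$. Since $k_z\le2\ell$,
$$\langle P,v\rangle\le2\ell^3\Lambda^2\int_{\nu>0}\frac{dx}{|x-m|}\le4\ell^4\Lambda^2.$$
For the last step, at most one grid point is closer than $D/(2n)$ to $m$, and the support of its kernel contributes at most $\log n$ to the integral. All other supports lie in $D/(2n^2)\le|x-m|\le D/2$, which contributes at most $4\log n$.

**Update.** Let $\eta=1/(\ell^2\Lambda\sqrt n)$, $\chi(a)=1-a+a^2/2\ge1/2$ and $b(z)=\min\{1,\eta^2v(z)\}$. Set
$$P_{t+1}(z)=P_t(z)\,\chi(\eta\hat s_t(z))\,e^{b_t(z)}/\Gamma_t,$$
where $\Gamma_t$ normalizes.

We have $\log\chi(a)\ge-a-\min\{|a|,a^2\}$, because $\chi(a)\ge e^{-a}$ for $a\ge0$ and $\chi(a)\ge1+|a|$ for $a<0$. Since $\eta\mathbb E|\hat s(y)|\le1$, it follows that
$$\mathbb E\log\chi(\eta\hat s(y))+b(y)\ge-\eta s(y).$$
Also $|\eta s|\le1$ and $e^b\le1+2b\le3$, so
$$\mathbb E\log\Gamma\le\big\langle P,(1-\eta s+\eta^2v/2)e^b\big\rangle-1\le-\eta\langle P,s\rangle+6\eta^2\langle P,v\rangle.$$
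Sum over the rounds and use $P_{n+1}(y)\le1$:
$$\sum_{t=1}^n\mathbb E\big[\langle P_t,s_t\rangle-s_t(y)\big]\le\frac{\log(n+1)}\eta+24\eta n\ell^4\Lambda^2=O(\ell^4n\epsilon).$$
Restricting the comparator to $\mathcal Z$ costs at most $MD$. With Lemma 3, we obtain $R_n=O(n^{1-1/\beta_1}\log^4n)$. ∎

## 8 Proof of the Lower Bounds

Part of the noise will be placed in the losses themselves, so it must be bounded. Let $\mathsf C$ be the law with density $\cos^2(\pi u/2)$ on $[-1,1]$. We write $I$ for mutual information.

**Lemma 4.** *Let $V\in\{\pm1\}$ have any distribution, and let $\xi\sim\mathsf C$ be independent of $V$. Then $I(V;sV+\xi)\le20s^2$ for every $s\in\mathbb R$.*

**Proof.** Let $\alpha=\mathbb P(V=1)$, let $g_\pm$ be the two conditional densities, and let $\bar g$ be their mixture. Bound relative entropy by the $\chi^2$-divergence, and use $\bar g\ge\alpha(1-\alpha)(g_++g_-)$:
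$$I\le\alpha(1-\alpha)\int\frac{(g_+-g_-)^2}{\bar g}\le\int\frac{(g_+-g_-)^2}{g_++g_-}\le2\int(\sqrt{g_+}-\sqrt{g_-})^2.$$
The functions $\sqrt{g_\pm}$ are absolutely continuous and differ by a shift of $2s$. Their derivatives have squared $L^2$ norm $\pi^2/4$. So the right side is at most $2\pi^2s^2$. ∎

We also use the following consequence of Pinsker's inequality. If $V$ is a uniform sign and $\phi$ is a bounded function of data $\mathcal H$, then
$$|\mathbb E[V\phi(\mathcal H)]|\le\|\phi\|_\infty\sqrt{2I(V;\mathcal H)}.\tag{9}$$

### 8.1 The construction

Put $\gamma=\tau/8$ and $\kappa=(\gamma/252)^2$.

**Coordinates.** Choose $a^\pm\in\mathcal K$ at distance $D$ from each other, and let $z$ be the center of a unit ball in $\mathcal K$. Place the origin at $(a^++a^-)/4+z/2$, and take an orthonormal basis with $\mathbf e_1=(a^+-a^-)/D$. By convexity, $\mathcal K$ contains every point within distance $1/2$ of the segment $S=[-D/4,D/4]\mathbf e_1$.

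**Hiding one bit.** Let $\psi$ be the odd function with $\psi'(u)=\min\{1,(2-|u|)_+\}$. Then $\psi(u)=u$ on $[-1,1]$, $|\psi|\le3/2$, and $\psi'$ is $1$-Lipschitz. For $\epsilon\le MD$, $w=w(\epsilon)$, $|\theta|\le D/4$ and $v\in\{-1,0,1\}$, let
$$F_{\epsilon,\theta,v}(x)=\frac{(1+\gamma)\mu}2\|x-\theta\mathbf e_1\|^2-v\gamma\epsilon\,\psi\Big(\frac{x_1-\theta}w\Big).$$
If $w=D$, the second term is affine on $\mathcal K$. Otherwise its gradient is Lipschitz with constant $\gamma\epsilon/w^2=\gamma\mu$. So on $\mathcal K$ this function is $\mu$-strongly convex and $(1+2\gamma)\mu$-smooth, and its gradient has norm at most $M/2+M/8$. Moreover,
$$|F_{\epsilon,\theta,v}-F_{\epsilon,\theta,0}|\le\epsilon,\qquad\|\nabla F_{\epsilon,\theta,v}-\nabla F_{\epsilon,\theta,0}\|\le\epsilon/w.\tag{10}$$
Since $(1+\gamma)\mu w^2\le9\epsilon/8$,
$$F_{\epsilon,\theta,v}(u\mathbf e_1)\le\frac{\gamma^2\epsilon}9-\frac{2\gamma^2\epsilon}9=-\frac{\gamma^2\epsilon}9\qquad\text{if }v(u-\theta)\in\Big[\frac{2\gamma w}9,\frac{4\gamma w}9\Big].\tag{11}$$

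**Charging for the tolerance.** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We define a term $h_t$ of the loss together with the point $Y_t$.

*General oracles.* Let
$$h_t(x)=\tfrac M8\sigma_tx_1,\qquad Y_t=X_t+\tfrac{\delta_t}D(a^{\sigma_t}-X_t).$$
Here $\sigma_t$ is part of the instance. We have $Y_t\in\mathcal K$ and $\|Y_t-X_t\|\le\delta_t$. Averaging $h_t(Y_t)$ over $\sigma_t$ gives $M\delta_t/16$.

*Centered oracles, $d\ge2$.* Let $h_t(x)=H(\operatorname{dist}(x,S))$, where for $u\ge0$
$$H(u)=\min_{u'}\big\{\tfrac M8|u'|+\tfrac{\gamma L}2(u-u')^2\big\}\ge\tfrac12\min\big\{\gamma Lu^2,\tfrac M8u\big\}.$$
This $h_t$ is a Moreau envelope of $\frac M8\operatorname{dist}(\cdot,S)$, so it is convex, $\gamma L$-smooth and $M/8$-Lipschitz. If $\operatorname{dist}(X_t,S)\le1/4$, let $Y_t=X_t+\sigma_t\delta_t\mathbf e_2/4$. Otherwise let $Y_t=X_t$. Here $\sigma_t$ is the oracle's own randomness, so the oracle is centered. In either case $Y_t\in\mathcal K$, and $\operatorname{dist}(Y_t,S)$ has conditional mean at least $\delta_t/4$. By Jensen's inequality, $h_t(Y_t)$ has conditional mean at least $H(\delta_t/4)$.

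In both constructions,
$$\mathbb E[h_t(Y_t)\mid X_t,\delta_t]\ge\tfrac\gamma{32}c_3(\delta_t),\qquad\mathbb Eh_t(x)=0\ \text{ for }x\in S.\tag{12}$$

### 8.2 Proof of Theorem 2 for the regret

The next lemma shows that the costs of different accuracy levels add up against a single comparator.

**Lemma 5.** *Let $\epsilon_1,\dots,\epsilon_J\in(0,MD]$ be such that $w_j=w(\epsilon_j)$ satisfies $w_{j+1}\le w_j/4$. Let $T_j\le\lceil\kappa N(\epsilon_j)\rceil$ be positive integers with $\sum_jT_j\le n$. Then*
$$R_n^*\ge\frac{\gamma^2}{18}\sum_j\epsilon_jT_j.$$

**Proof.** *The losses.* Draw independent uniform signs $V_1,\dots,V_J$. Set
$$\theta_1=0,\qquad\theta_{j+1}=\theta_j+V_j\gamma w_j/3,\qquad x^*=\theta_{J+1}\mathbf e_1.$$
Since $\sum_{i>j}w_i\le w_j/3$, we have $|\theta_j|\le D/4$ for all $j\le J+1$, and $V_j(\theta_{J+1}-\theta_j)\in[2\gamma w_j/9,4\gamma w_j/9]$.

Divide time into consecutive epochs of lengths $T_j$. Let $\zeta_t,\xi_t\sim\mathsf C$ be independent of each other and of everything else. In epoch $j$, use
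$$f_t(x)=F_{\epsilon_j,\theta_j,V_j}(x)+\tfrac M8\zeta_tx_1+h_t(x).$$
Let $f_t^0$ be the same function with $V_j$ replaced by $0$. Both belong to $\mathcal F$: their gradients have norm at most $7M/8$, and $(1+2\gamma)\mu+\gamma L\le L$ because $\mu\le(1-\tau/2)L$.

After the last epoch, use $\frac\mu2\|x-x^*\|^2$ with an exact oracle. Those rounds contribute nonnegative regret against $x^*$.

*The oracle.* In epoch $j$, the oracle returns the point $Y_t$ of Section 8.1 and
$$G_t=\sqrt{c_2(\delta_t)}\,\xi_t\mathbf e_1+\begin{cases}\nabla f_t(X_t)&\text{if }\delta_t\in A(\epsilon_j,w_j),\\ \nabla f_t^0(X_t)&\text{otherwise}.\end{cases}\tag{13}$$
By (10), this is a valid oracle of the required type. The instance is drawn before the game. It therefore suffices to bound $\mathbb E\sum_t(f_t(Y_t)-f_t(x^*))$ from below for an arbitrary algorithm.

*Information in one epoch.* Fix $j$ and drop it from the notation. Let $\mathcal H_t$ consist of the algorithm's random seed, $V_1,\dots,V_{j-1}$, all the signs $\sigma_1,\dots,\sigma_n$, and $G_1,\dots,G_{t-1}$. It determines $\theta$, $X_t$, $\delta_t$ and $Y_t$. At the start of the epoch, it is independent of $V$.

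Given $\mathcal H_t$, observing $G_t$ is equivalent to observing
$$s_tV+\tfrac M8\zeta_t+\sqrt{c_2(\delta_t)}\,\xi_t,$$
where $s_t$ is known and $|s_t|\le\frac{\gamma\epsilon}w\mathbb I\{\delta_t\in A(\epsilon,w)\}$. Removing the smaller noise term can only increase the information. Now apply Lemma 4, the bounds $c_2+M^2\le65\max\{c_2,M^2/64\}$ and $\gamma\le1/8$, and the definition (2):
$$I(V;G_t\mid\mathcal H_t)\le21\,\mathbb E\Big[\frac{\epsilon^2}{w^2}\,\frac{\mathbb I\{\delta_t\in A(\epsilon,w)\}}{c_2(\delta_t)+M^2}\Big]\le\frac{21}{N(\epsilon)}\,\mathbb E\Big[1+\frac{c_3(\delta_t)}\epsilon\Big].$$
Let $Q=\sum_t\mathbb E[1+c_3(\delta_t)/\epsilon]$, with the sum over the epoch, so that $Q\ge T$. Every round $t$ of the epoch satisfies
$$I(V;\mathcal H_t)\le42\kappa Q/T.$$
Indeed, if $T=1$ the left side is zero. If $T\ge2$, then $T\le2\kappa N(\epsilon)$, and the bound follows from the chain rule.

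*Regret in one epoch.* Discard the nonnegative quadratic part of $F$ and apply (9):
$$\sum_t\mathbb EF_{\epsilon,\theta,V}(Y_t)\ge-\tfrac32\gamma\epsilon\sqrt{84\kappa QT}\ge-14\gamma\sqrt\kappa\,\epsilon Q=-\frac{\gamma^2}{18}\epsilon Q.$$
The terms with $\zeta_t$ have mean zero, since $\zeta_t$ is independent of $(Y_t,x^*)$. Also $x^*\in S$ is independent of $\sigma_t$. By (11), (12) and $\gamma/32\ge\gamma^2/9$, the expected regret of the epoch is at least
$$\frac{\gamma^2}9\epsilon T+\frac\gamma{32}\sum_t\mathbb Ec_3(\delta_t)-\frac{\gamma^2}{18}\epsilon Q\ \ge\ \frac{\gamma^2}{18}\epsilon Q\ \ge\ \frac{\gamma^2}{18}\epsilon T.$$
Summing over the epochs proves the lemma. ∎

Write $\bar N=\min\{n,N\}$ and $c'=\gamma^2\kappa/18$. We split the integral $\Phi_n$ at $\mu D^2$.

**Levels above $\mu D^2$.** Let $\Pi=\sup_{\epsilon\le MD}\epsilon\bar N(\epsilon)>0$. Lemma 5 with one epoch of length $\min\{n,\lceil\kappa N(\epsilon)\rceil\}$ gives $R_n^*\ge c'\Pi$.

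Put $\epsilon_0=\max\{\mu D^2,2\Pi/n\}$. The integral of $\bar N$ over $[\mu D^2,\epsilon_0]$ is at most $2\Pi$. If $\epsilon_0<MD$, then $\bar N(\epsilon_0)\le\Pi/\epsilon_0<n$, so $N(\epsilon_0)\le\Pi/\epsilon_0$. By monotonicity, $N(\epsilon)\le\Pi\epsilon_0/\epsilon^2$ for $\epsilon\ge\epsilon_0$. Hence
$$\int_{\mu D^2}^{MD}\bar N(\epsilon)\,d\epsilon\le3\Pi\le3R_n^*/c'.$$

**Levels below $\mu D^2$.** Suppose $\mu>0$. Take $\epsilon_j=16^{-j}\mu D^2$, so that $w_j=4^{-j}D$. Take $T_j=\lceil\kappa N(\epsilon_j)\rceil$, stopping at time $n$ and shortening the last epoch if needed.

For $u\in[\epsilon_{j+1},\epsilon_j)$, the number of rounds whose level exceeds $u$ is at least $\kappa\bar N(\epsilon_j)\ge\kappa\bar N(16u)$. Integrating over $u$ gives
$$\sum_j\epsilon_jT_j\ge\frac\kappa{16}\int_0^{\mu D^2}\bar N(\epsilon)\,d\epsilon.$$
By Lemma 5, the integral on the right is at most $16R_n^*/c'$.

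Together, the two parts give $R_n^*\ge c'\Phi_n/19$. ∎

### 8.3 Proof of Theorem 2 for the error

Let $0<\epsilon'<\min\{\varphi_n,MD\}$ and $\epsilon=\kappa\epsilon'$. Then $N_0(\epsilon)\ge N_0(\epsilon')/\kappa\ge n/\kappa$.

Take $f=F_{\epsilon,0,V}$ with a uniform sign $V$. Use the oracle (13), with $f^0=F_{\epsilon,0,0}$ and $Y_t=X_t$. By Lemma 4, each query reveals information at most $20\gamma^2/N_0(\epsilon)$, so $I(V;\hat X_n)\le\kappa$. By (9) and (11), the expected error is at least
$$\frac{\gamma^2\epsilon}9-\frac32\gamma\epsilon\sqrt{2\kappa}\ge\frac{\gamma^2\epsilon}{18}=c'\epsilon'.$$
Letting $\epsilon'$ increase to $\min\{\varphi_n,MD\}$ proves Theorem 2 with $c_\tau=c'/19$. ∎

### 8.4 Proof of the lower bounds in Theorem 3

Translate so that $\mathcal K=[-D/2,D/2]$, where $D\ge2$. Let $Y_t=X_t+\sigma_t\delta_t/4$ if $|X_t|\le1/4$, and $Y_t=X_t$ otherwise. This oracle is centered, and $\mathbb E[|Y_t|\mid X_t,\delta_t]\ge\delta_t/4$.

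We repeat the proof of Lemma 5 with $J=1$, so that $\theta_1=0$ and $|x^*|\le w/24$. We allow any width $w$ with $\mu w^2\le\epsilon$, and a fixed function $h_t=h$ that vanishes on $[-w/8,w/8]$. This time we keep the quadratic part of $F$. Suppose that $f_t,f_t^0\in\mathcal F$, and that for some function $c\ge0$,
$$\mathbb E\big[\tfrac\mu2Y_t^2+h(Y_t)\mid X_t,\delta_t\big]\ge\tfrac\gamma{32}c(\delta_t).$$
This inequality replaces (12), and all other steps are unchanged. We obtain
$$R_n^*\ge c'\epsilon\min\{n,N^c(\epsilon,w)\},\tag{14}$$
where $N^c(\epsilon,w)$ is the expression for $N$ in (2), with this $w$ and with $c$ in place of $c_3$.

First take $w=w(\epsilon)$, $h=0$ and $c(\delta)=\mu\delta^2$. If $\mu>0$, then $c\asymp c_3$ and $N^c\asymp\epsilon^{-\beta}$. Choosing $\epsilon\asymp n^{-1/\beta}$ in (14) proves (3). If $\mu=0$, then $N^c\asymp\epsilon^{-2-q/p}$. In the same way, this proves (3) for $p\le2$, and it gives the term $q/p$ of $\beta_1$ for $p>2$.

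Finally, let $\mu=0$ and $p,q>2$. Take
$$w=\epsilon^\omega,\qquad h(x)=\tfrac{L_0}2\big(|x|-w/8\big)_+^2,\qquad L_0=\min\{L/2,\,M/(8D)\}.$$
The $\psi$-term is linear on $[-w,w]$. Outside this interval $h''=L_0$, while the $\psi$-term has curvature at most $\epsilon/w^2$ in absolute value. This tends to zero because $\omega<1/2$, and so does the slope bound $\epsilon/w$. Hence $f_t,f_t^0\in\mathcal F$ for small $\epsilon$.

By Jensen's inequality, the conditional mean of $h(Y_t)$ is at least $\frac{L_0}2(\delta_t/4-w/8)_+^2$. We may therefore take $c(\delta)=\frac{L_0}4\delta^2\,\mathbb I\{\delta>w\}$. By Lemma 2,
$$N^c(\epsilon,w)\asymp N_1(\epsilon,\epsilon^\omega)\gtrsim\epsilon^{-2-(q-2)\omega}.$$
Choosing $\epsilon\asymp n^{-1/(2+(q-2)\omega)}$ in (14) gives the remaining term of $\beta_1$. ∎

## 9 Conclusions

The minimax regret with biased noisy gradient oracles is determined by the bias, the variance, and the cost of moving the charged point. The integral $\Phi_n$ combines the three up to a constant factor. The exception is centered oracles in dimension one, where a learner can avoid much of the third cost.

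We have not determined whether the logarithm in Theorem 3 is needed. Our lower bounds are Euclidean, and we have not optimized the lower-order term $LD^2/n$ in the error.
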